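# Sharp Error Thresholds for Exact Convergence of Approximate Policy Iteration in Undiscounted Deterministic Control with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much error approximate policy iteration (API) can tolerate while still producing exactly optimal controls. The system is deterministic, the action set is finite, the stage cost and the undiscounted optimal value are bounded, and each evaluation sweep has relative error at most $\sigma$. We associate a threshold $\sigma^*(x)$ with each initial state $x$. Suppose the initial policy is optimal on the optimal trajectories from $x$ after their first $N$ steps. If $\sigma<\sigma^*(x)$, then API is exactly optimal from $x$ after $N$ iterations. If $\sigma>\sigma^*(x)$ and the optimal control sequence is unique, then a fixed linear approximator, with suitable tie-breaking, prevents convergence. No uniform action gap or admissible initial policy is required, and the convergence theorem of Zhu, Zhao, He and Ji follows with a larger error bound. When nonzero actions have a cost and zero control is locally exponentially stabilizing, the zero policy is a valid start and every state has a positive threshold. For arbitrary initial policies we find a different sharp threshold, assuming a uniform relative action gap and uniform cost decay under all policies.

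**Keywords** Approximate policy iteration · Approximation error · Optimal control · Action gap · Sharp threshold

## Introduction

Optimal value functions of nonlinear systems are rarely available in closed form, so reinforcement learning and adaptive dynamic programming compute them iteratively. Policy iteration (PI) alternates between evaluating a policy and replacing it by a greedy one. Its convergence for undiscounted discrete-time systems was studied by Liu and Wei [14], Bertsekas [2] and Granzotto et al. [7]. On a continuous state space the evaluation must be approximated, which gives approximate policy iteration (API).

Most analyses of approximation errors conclude with near-optimality. The classical discounted bounds are due to Bertsekas and Tsitsiklis [3] and Munos [15]. Undiscounted problems were treated in [10, 12, 13] for value iteration and by Guo et al. [8] for PI. Recently, Rodríguez et al. [16] found the orders of the error floors for linear-quadratic problems, and Hansson and Wahlberg [9] gave sharp bounds for one greedy step in shortest path problems.

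Stronger conclusions are known when the errors vanish [17], or when a gap separates the optimal actions from the others. Farahmand [6] used such gaps to improve discounted loss bounds. Du et al. [5] used them to recover an optimal policy by a different algorithm on a finite horizon.

The closest work is that of Zhu et al. [18], who proved that undiscounted API with a small persistent relative error converges to the optimal policy itself. They assume an admissible initial policy, together with a cost decay condition and a uniform action gap for *every* admissible policy. The gap is restrictive. If the state space is connected and the optimal action values are continuous, the sets on which the different actions are strictly best form an open partition. The optimal policy must then be constant. Moreover, their bound on the error is only sufficient.

We keep their algorithm and error model and prove three results, all for bounded stage costs and bounded optimal values.

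1. Theorem 3 gives an error threshold for each system and each initial state. Convergence below it needs only that the initial policy be optimal on the tails of the optimal trajectories. The threshold is exact when the optimal control sequence is unique. This result contains the main theorem of [18].
2. Theorem 4 treats systems with a terminal region in which zero control is optimal. For small errors, and with no gap assumption, API started from the zero policy becomes near-optimal everywhere. It becomes exactly optimal outside a set that shrinks to the empty set with the error.
3. Theorem 5 removes the condition on the initial policy. Under uniform cost decay for all policies and a uniform relative gap at the optimum, it gives the exact worst-case threshold. This threshold can be much smaller, because API can cycle.

Several ingredients have classical sources. Induction backward along optimal paths goes back to Bellman [1]. Raising the costs on one path and lowering all others is familiar from shortest paths with interval data [11]. In our setting the errors compound along trajectories and change between iterations. Comparing the stage cost with the cost-to-go follows [12, 13, 18].

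The next two sections describe PI and API. Section "Convergence of Approximate Policy Iteration" contains the analysis, and Section "An Example" computes the threshold for a system with a switching point. A discussion closes the paper.

## Policy Iteration

Let $\Omega\subseteq\mathbb R^n$, and let $U$ be a finite set containing $0$ and at least one other action. The system is

$$x_{k+1}=f(x_k,u_k),\qquad f:\Omega\times U\to\Omega, \tag{1}$$

with stage cost $0\le r(x,u)\le R$. For a policy $h:\Omega\to U$, write $f_h(x)=f(x,h(x))$ and $r_h(x)=r(x,h(x))$. Its value is $V^h(x)=\sum_{k\ge0}r_h(x_k)$, where $x_0=x$ and $x_{k+1}=f_h(x_k)$. As in [18], $h$ is *admissible* if $h(0)=0$, it stabilizes the origin, and $V^h$ is finite. Exact PI replaces $h$ by a policy minimizing $r(x,u)+V^h(f(x,u))$.

Let $V^*$ be the infimum of the total cost over all control sequences. **Throughout, $V^*$ is assumed bounded.** Put $Q^*(x,u)=r(x,u)+V^*(f(x,u))$, so that $V^*(x)=\min_uQ^*(x,u)$. An action attaining this minimum is *optimal*. Every policy satisfies

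$$V^h(x)-V^*(x)=\sum_{k\ge0}\big[Q^*(x_k,h(x_k))-V^*(x_k)\big]. \tag{2}$$

Indeed, the first $l$ terms sum to $\sum_{k<l}r_h(x_k)+V^*(x_l)-V^*(x)$, and $0\le V^*(x_l)\le V^h(x_l)$.

We call $h$ *optimal from $x$* if $V^h(x)=V^*(x)$. By (2), this means that $h$ takes only optimal actions along its trajectory from $x$. Let $D_k(x)$ be the set of states reachable from $x$ by exactly $k$ optimal actions, and let $D(x)=\bigcup_{k\ge0}D_k(x)$.

## Approximate Policy Iteration

A policy is evaluated through an approximator $P$ by the sweeps

$$\hat V_0=0,\qquad \hat V_{j+1}=P(r_h+\hat V_j\circ f_h). \tag{3}$$

**Assumption 1** There is $\sigma\in(0,1)$ such that $(1-\sigma)g\le P(g)\le(1+\sigma)g$ for every target $g\ge0$. The operator may change from one call to the next.

This assumption is in force throughout. It does not make (3) converge, so we define the result of the evaluation as $W=\limsup_j\hat V_j$, with values in $[0,\infty]$. This is the limit used in [18] whenever that limit exists. We call any such $W$ a *$\sigma$-evaluation* of $h$.

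Starting from $h_0$, API computes a $\sigma$-evaluation $W_i$ of $h_i$ and chooses

$$h_{i+1}(x)\in\arg\min_{u\in U}\big[r(x,u)+W_i(f(x,u))\big]. \tag{4}$$

Ties are broken arbitrarily. We denote the minimum in (4) by $q_i(x)$.

For a weight $\beta:\Omega\to[1-\sigma,1+\sigma]$, define

$$V^h_\beta(x)=\sum_{k\ge0}\beta(x_0)\cdots\beta(x_k)\,r_h(x_k),\qquad Q^h_\beta(x,u)=r(x,u)+V^h_\beta(f(x,u)).$$

Then $V^h_\beta$ is the evaluation produced by the linear operator $P(g)=\beta g$. We write $V^h_\pm$ when $\beta\equiv1\pm\sigma$.

**Lemma 1** (a) Every $\sigma$-evaluation $W$ of $h$ satisfies

$$(1-\sigma)(r_h+W\circ f_h)\le W\le(1+\sigma)(r_h+W\circ f_h),\qquad V^h_-\le W\le V^h_+. \tag{5}$$

Along any run of API,

$$q_i\ge r_{h_{i+1}}+(1-\sigma)\,q_i\circ f_{h_{i+1}}. \tag{6}$$

(b) Let $r_k\ge0$ have finite tails $S_k=\sum_{l\ge k}r_l$. If $r_k\ge\gamma S_{k+1}$ for all $k$, and $\sigma<\gamma$, then

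$$\sum_k(1+\sigma)^kr_k\le\frac{\gamma S_0}{\gamma-\sigma},\qquad \sum_k(1-\sigma)^kr_k\ge\frac{\gamma S_0}{\gamma+\sigma}. \tag{7}$$

*Proof* (a) Apply Assumption 1 to (3) and take upper limits to obtain the first part of (5). By induction, $\hat V_j$ lies between the $j$-term partial sums of $V^h_-$ and $V^h_+$, which gives the second part. Finally, (5) gives $W_i\ge(1-\sigma)q_i$, and (6) follows from (4).

(b) For $\theta=1\pm\sigma$ we have $\sum_k\theta^kr_k=S_0+(\theta-1)\sum_{l\ge1}\theta^{l-1}S_l$. Since $S_l\le(1+\gamma)^{-l}S_0$, the last sum is at most $S_0/(1+\gamma-\theta)$. □

## Convergence of Approximate Policy Iteration

### Policy Evaluation and Improvement

The greedy step depends only on differences of values, so we first identify the errors that are worst for such a difference. For a policy $h$ and a state $p$, put

$$O=\{p,f_h(p),f_h^2(p),\dots\},\qquad \beta=\begin{cases}1+\sigma&\text{on }O,\\ 1-\sigma&\text{on }\Omega\setminus O.\end{cases} \tag{8}$$

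**Theorem 1** Let $\beta$ be given by (8), and suppose $V^h_\beta(p)<\infty$. Every $\sigma$-evaluation $W$ of $h$ has $W(p)<\infty$ and

$$W(z)-W(p)\ge V^h_\beta(z)-V^h_\beta(p)\qquad\text{for all }z\in\Omega. \tag{9}$$

Moreover, $V^{h'}_\beta\le R/\sigma+V^h_\beta(p)$ for every policy $h'$ that agrees with $h$ on $O$.

*Proof* The function $V^h_\beta$ is nonincreasing along $O$. The steps taken before entering $O$ contribute at most $R/\sigma$. This proves the last statement.

On $O$ we have $V^h_\beta=V^h_+\ge W$. There, by (5), the difference $d=V^h_\beta-W$ satisfies $d\ge(1+\sigma)\,d\circ f_h$. Hence $0\le d\le d(p)$ on $O$.

Let $z_0=z,z_1,\dots$ be the trajectory of $h$. If it never meets $O$, then $W(z)\ge V^h_-(z)=V^h_\beta(z)$, and (9) follows. If it first meets $O$ at $z_b$, then (5) gives

$$W(z)\ge\sum_{k<b}(1-\sigma)^{k+1}r_h(z_k)+(1-\sigma)^bW(z_b)=V^h_\beta(z)-(1-\sigma)^bd(z_b).$$

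The right side is at least $V^h_\beta(z)-d(p)$. □

**Definition 1** (*Threshold*) A state $y$ is *$\sigma$-robust* if

$$Q^h_\beta(y,u^*)<Q^h_\beta(y,u) \tag{10}$$

for every optimal action $u^*$ at $y$, every nonoptimal action $u$ at $y$, and every policy $h$ that is optimal from $p=f(y,u^*)$. Here $\beta$ is given by (8). With $\sup\emptyset=0$, set

$$\sigma^*(x)=\sup\{\sigma\in(0,1):\text{ every }y\in D(x)\text{ is }\sigma\text{-robust}\}.$$

Condition (10) compares two paths. Let $y_k$ and $z_k$ be the paths from $y$ that begin with $u^*$ and $u$, respectively, and then follow $h$. Let $r_k$ and $r'_k$ be their stage costs. Let $b\ge1$ be the first index with $z_b\in O$, say $z_b=y_a$ with $a\ge1$. When the left side of (10) is finite, the right side minus the left side is

$$\varphi(\sigma)=\sum_{k<b}(1-\sigma)^kr'_k-\sum_{k<a}(1+\sigma)^kr_k-\big[(1+\sigma)^{a-1}-(1-\sigma)^{b-1}\big]V^h_+(y_a). \tag{11}$$

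If there is no such index, take $a=b=\infty$ and omit the last term.

**Theorem 2** Let $y$ be $\sigma$-robust, and let $h$ be optimal from $f(y,u^*)$ for some optimal action $u^*$. For every $\sigma$-evaluation of $h$, all greedy actions at $y$ are optimal. Also, $y$ is $\sigma'$-robust for all $0<\sigma'<\sigma$.

*Proof* Let $u$ be nonoptimal. By (9) and (10), every $\sigma$-evaluation $W$ of $h$ satisfies

$$r(y,u)+W(f(y,u))>r(y,u^*)+W(f(y,u^*)).$$

This proves the first claim. For the second, take $W=V^h_{\beta'}$, where $\beta'$ is the weight (8) for $\sigma'$. □

### The Main Theorem

The only further hypothesis concerns the initial policy on the tails of the optimal trajectories from a given state $x$.

**Assumption 2** There is an integer $N\ge0$ such that $h_0$ takes an optimal action at every state of $\bigcup_{k\ge N}D_k(x)$.

We show below that this follows from the hypotheses of [18], and that it holds for $h_0\equiv0$ in a broad class of regulation problems.

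**Theorem 3** Fix $x\in\Omega$.

(a) Suppose Assumption 2 holds and every state of $D(x)$ is $\sigma$-robust, as is the case when $\sigma<\sigma^*(x)$. Then every run of API satisfies

$$V^{h_i}(x)=V^*(x)\qquad\text{for all }i\ge N.$$

(b) Suppose the optimal action is unique at each state of $D(x)$, and $\sigma^*(x)<\sigma<1$. Then there are a fixed linear operator $P$ satisfying Assumption 1 and a tie-breaking rule such that, for every initial policy,

$$V^{h_i}(x)>V^*(x)\qquad\text{for all sufficiently large }i.$$

*Proof* (a) The case $\sigma<\sigma^*(x)$ is covered by the last claim of Theorem 2. We show by induction on $i$ that $h_i$ takes optimal actions on $D_k(x)$ whenever $k\ge N-i$. For $i=0$ this is Assumption 2.

Suppose it holds for $i$. Let $y\in D_k(x)$ with $k\ge N-i-1$, and let $u^*$ be optimal at $y$. By the induction hypothesis, the trajectory of $h_i$ from $f(y,u^*)$ passes through $D_{k+1}(x),D_{k+2}(x),\dots$ and uses only optimal actions. Thus $h_i$ is optimal from $f(y,u^*)$, and Theorem 2 shows that $h_{i+1}(y)$ is optimal. For $i\ge N$ the claim covers all of $D(x)$.

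(b) *Choice of the operator.* Take $\sigma'\in(\sigma^*(x),\sigma)$. There are $y\in D(x)$, actions $u^*,u$ and a policy $h$ violating (10) at $\sigma'$. Let $p=f(y,u^*)$, and let $O$ and $\beta$ be given by (8) at $\sigma$. We claim that

$$Q^h_\beta(y,u^*)=\infty\qquad\text{or}\qquad Q^h_\beta(y,u)<Q^h_\beta(y,u^*)<\infty. \tag{12}$$

Suppose $Q^h_\beta(y,u^*)$ is finite. Each of the three signed terms in (11) is constant or strictly decreasing on $(0,\sigma]$, so the same is true of $\varphi$. By monotone convergence, $\varphi(0^+)\ge Q^*(y,u)-V^*(y)>0$. Since $\varphi(\sigma')\le0$, it follows that $\varphi(\sigma)<0$. This proves (12).

Take $P(g)=\beta g$, and break ties at $y$ against $u^*$. Then $W_i=V^{h_i}_\beta$.

*Monotonicity.* We have $\beta q_i\le\beta(r_{h_i}+W_i\circ f_{h_i})=W_i$. Hence $F=\beta q_i$ satisfies $F\ge\beta(r_{h_{i+1}}+F\circ f_{h_{i+1}})$. Iterating this inequality and using $F\ge0$ gives

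$$W_{i+1}\le\beta q_i\le W_i,\qquad\text{and hence}\qquad W_{i+1}\le\beta(r_h+W_i\circ f_h). \tag{13}$$

*Contradiction.* Suppose $h_i$ is optimal from $x$ for infinitely many $i$, the first being $i_0$. By uniqueness, each of these policies takes $u^*$ at $y$ and agrees with $h$ on $O$. Since $W_i$ is nonincreasing in $i$, we get $W_i=V^h_\beta$ on $O$ for all $i\ge i_0$.

In the first case of (12), $W_i(p)=\infty$. Hence $h_{i+1}(y)\ne u^*$ for all $i\ge i_0$, a contradiction.

In the second case, $W_{i_0}$ is bounded by Theorem 1. Iterate the last inequality of (13) along the trajectory of $h$ from $z=f(y,u)$. If this trajectory meets $O$, then $W_i(z)\le V^h_\beta(z)$ for large $i$. Otherwise,

$$W_{i_0+l}(z)\le V^h_\beta(z)+(1-\sigma)^l\sup W_{i_0}\qquad\text{for all }l.$$

Either way, $\lim_iW_i(z)\le V^h_\beta(z)$. By (12), $u$ is strictly preferred to $u^*$ at $y$ for all large $i$, again a contradiction. □

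The count $N$ cannot be lowered, even for exact PI. On $\{0,\dots,N\}$, let action $0$ move each $k\ge1$ to $k-1$ at cost $1$ and fix the origin at no cost. Let action $1$ jump to the origin at cost $N+1$. If $h_0$ jumps at all nonzero states, then PI corrects exactly one state per iteration.

For convergence on all of $\Omega$, only the optimal policy has to be tested.

**Corollary 1** Suppose the optimal action $h^*(y)$ is unique at every state. The following are equivalent.

1. Every state is $\sigma$-robust.
2. Inequality (10) holds for $h=h^*$, at every state and for every nonoptimal action.
3. The only greedy policy for any $\sigma$-evaluation of $h^*$ is $h^*$.

*Proof* Statement 1 implies 2 by definition, and 2 implies 3 by Theorem 1. Assume 3, take $y,u^*,u,h,\beta$ as in Definition 1, and put $V=V^{h^*}_\beta$. Since $h^*$ is the only greedy policy for $V$, we have $V(p)<\infty$ and $V\le\beta(r_h+V\circ f_h)$. By Theorem 1, $V$ is bounded, and it equals $V^h_\beta$ on $O$. Iterating along $h$, as in the preceding proof, gives $V\le V^h_\beta$. Therefore

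$$Q^h_\beta(y,u)\ge Q^{h^*}_\beta(y,u)>Q^{h^*}_\beta(y,u^*)=Q^h_\beta(y,u^*).\qquad\square$$

Thus, when optimal actions are unique and Assumption 2 holds at every state, any accuracy that keeps API at $h^*$ also brings it there.

### An Explicit Bound

Define the *relative gap* $\rho(y)\in(0,\infty]$ as the minimum of $Q^*(y,u)/V^*(y)-1$ over nonoptimal actions. It is infinite if $V^*(y)=0$ or if all actions are optimal. We also use the decay condition

$$r(z,u)\ge\gamma V^*(f(z,u)). \tag{14}$$

**Lemma 2** Let $\sigma<\gamma$. Suppose (14) holds for every optimal pair $(z,u)$, and every other pair satisfies either (14) or $(1-\sigma)Q^*(z,u)\ge V^*(z)$. Then $y$ is $\sigma$-robust if

$$(1+\rho(y))(1-\sigma)(\gamma-\sigma)>\gamma+\sigma. \tag{15}$$

*Proof* Put $a=(1-\sigma)\gamma/(\gamma+\sigma)<1$. We claim that every pair satisfies

$$(1-\sigma)\big[r(z,u)+aV^*(f(z,u))\big]\ge aV^*(z).$$

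Under (14), the left side is at least $(1-\sigma)\frac{\gamma+a}{1+\gamma}Q^*(z,u)=aQ^*(z,u)$. For the remaining pairs it is at least $a(1-\sigma)Q^*(z,u)\ge aV^*(z)$.

Iterating the claim and using the boundedness of $V^*$ gives $V^h_-\ge aV^*$ for every $h$. So, in Definition 1, $Q^h_\beta(y,u)\ge aQ^*(y,u)>0$. On the other hand, (7) gives $Q^h_\beta(y,u^*)\le\gamma V^*(y)/(\gamma-\sigma)$. Hence (15) implies (10). □

**Corollary 2** Suppose (14) holds for optimal pairs and $\rho(y)\ge\rho>0$ everywhere. If

$$G(\sigma):=(1+\rho)(1-\sigma)(\gamma-\sigma)-(\gamma+\sigma)>0,$$

then every state is $\sigma$-robust.

*Proof* The condition implies $\sigma<\gamma$ and $(1+\rho)(1-\sigma)>1$, so Lemma 2 applies. □

We can now recover Theorem 3 of [18]. There $r$ is positive definite, $h^*$ is implicitly admissible, and $h_0$ is admissible with $V^{h_0}<C$. Every admissible $h$ is assumed to satisfy $r_h\ge\gamma V^h\circ f_h$, and its greedy action must beat all others by a constant $\rho_0>0$.

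Applied to $h^*$ alone, these conditions give the hypotheses of Corollary 2 with $\rho=\rho_0/C$. The error bound of [18] requires $\sigma$ to lie below the smaller root of

$$G_0(\sigma)=\rho\sigma^2-(1+\gamma)(2+\rho)\sigma+\gamma\rho.$$

Since $G(\sigma)=G_0(\sigma)+\sigma(\sigma+\gamma)$, Corollary 2 allows a strictly larger error. In addition, $C$ can be replaced by $\sup V^*$.

It remains to verify Assumption 2. Let $x_k$ be an optimal trajectory, and suppose $h_0$ is optimal from none of its states. Then $V^{h_0}(x_k)\ge\rho_0$ by (2), and the $x_k$ are nonzero and distinct.

If the trajectory of $h_0$ from $x_{k+1}$ avoids $x_k$, then changing $h_0$ to $h^*$ at the single state $x_k$ gives an admissible policy. Its decay condition yields $r_{h^*}(x_k)\ge\gamma\rho_0$, which is possible for only finitely many $k$. So for all large $k$ that trajectory visits $x_k$. The decay condition for $h_0$ then gives $V^{h_0}(x_{k+1})\ge(1+\gamma)V^{h_0}(x_k)$, contradicting $V^{h_0}<C$.

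### Convergence Without an Action Gap

Let $V^0$ denote the value of the zero policy.

**Assumption 3** There are a set $\Omega_0\subseteq\Omega$ with $f(\Omega_0,0)\subseteq\Omega_0$, a positive constant $C\ge\sup V^*$, and $\gamma\in(0,1]$ such that:

1. $r(x,u)\ge\gamma C$ unless $x\in\Omega_0$ and $u=0$;
2. for $x\in\Omega_0$, we have $r(x,0)\ge\gamma V^0(f(x,0))$, and $r(x,u)\ge2V^0(x)$ for $u\ne0$.

For example, let $\Omega$ be compact, and let $r$ be continuous and positive except at $(0,0)$. Suppose that near the origin, in some norm, $\|f(x,0)\|\le\lambda\|x\|$ with $\lambda<1$, and that $r(x,0)$ lies between two positive multiples of $\|x\|^2$. Then Assumption 3 holds with $\Omega_0$ the intersection of $\Omega$ with a small closed ball, and with $\gamma$ small. The zero policy may have infinite cost outside $\Omega_0$.

Define

$$E_\sigma=\Big\{x\in\Omega:\ \inf_{y\in D(x)}\rho(y)\le4\sigma/\gamma\Big\}.$$

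**Theorem 4** Suppose Assumption 3 holds and $h_0=0$ on $\Omega_0$. Then Assumption 2 holds at every state with $N=\lfloor1/\gamma\rfloor$, and $\sigma^*>0$ everywhere. If $\sigma\le\gamma^2/20$, the following hold for all $i\ge N$.

(a) $V^{h_i}=V^*$ outside $E_\sigma$, and $E_\sigma$ decreases to the empty set as $\sigma\downarrow0$.

(b) $V^{h_i}\le e^{14\sigma/\gamma^2}V^*$ on $\Omega$. Every trajectory of $h_i$ enters $\Omega_0$, where $h_i=0$.

(c) Suppose also that $\Omega$ and $\Omega_0$ are compact, that $f(\cdot,u)$ and $r(\cdot,u)$ are real analytic near $\Omega$, and that $V^0|_{\Omega_0}$ extends analytically to a neighborhood of $\Omega_0$. Then, for some $\alpha>0$ depending on the system, $E_\sigma$ has outer Lebesgue measure $O(\sigma^\alpha)$. The upper integral of $V^{h_i}-V^*$ over $\Omega$ is $O(\sigma^{1+\alpha})$, uniformly in $i\ge N$.

*Proof* At $z\in\Omega_0$, a single nonzero action costs more than $V^0(z)$. Hence on $\Omega_0$ the only optimal action is $0$, $V^*=V^0$, and $\rho\ge1$. Each step outside $\Omega_0$ costs at least $\gamma C$, so $D_k(x)\subseteq\Omega_0$ for $k\ge N$. This gives Assumption 2. Also, (14) holds for all pairs.

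(a) Put $t=\sigma/\gamma$, so that $\sigma\le t\le1/20$. If $\rho(y)>4t$, then

$$(1+\rho(y))\frac{(1-\sigma)(\gamma-\sigma)}{\gamma+\sigma}\ge(1+4t)(1-3t)>1.$$

So Lemma 2 and Theorem 3(a) apply to every $x\notin E_\sigma$. Since $D(x)\setminus\Omega_0$ is finite, $\inf_{D(x)}\rho>0$ for every $x$. Thus $E_\sigma\downarrow\emptyset$ and $\sigma^*(x)>0$. States of $\Omega_0$ lie outside $E_\sigma$ and satisfy Assumption 2 with $N=0$, so $h_i=0$ on $\Omega_0$ for all $i\ge0$.

(b) We first prove, for every $i\ge0$, that

$$q_i(x)\le2C\quad\Longrightarrow\quad V^{h_{i+1}}_+(x)\le e^{7t}q_i(x). \tag{16}$$

Let $z_k$ be the trajectory of $h_{i+1}$ from $x$, with stage costs $r_k$. Put $v_k=q_i(z_k)$ and $g=0.45\gamma$.

Whenever $v_k\le2C$, we have $r_k\ge gv_k$. Outside $\Omega_0$ this follows from $r_k\ge\gamma C$. Inside $\Omega_0$, (5) and (7) give $v_k\le V^0(z_k)/(1-t)$, while $r_k\ge\gamma V^0(z_k)/2$.

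By (6) and induction, $v_k\le\omega^kv_0$, where $\omega=(1-g)/(1-\sigma)$. Since $g>2\sigma$, we have $(1+\sigma)\omega<1$. Using (6) again,

$$\sum_k(1+\sigma)^kr_k\le v_0+2\sigma\sum_{k\ge1}(1+\sigma)^{k-1}v_k\le\Big(1+\frac{2\sigma}{g-2\sigma}\Big)v_0\le(1+6t)v_0.$$

Multiplying by $1+\sigma$ proves (16).

Let $\Omega_{k+1}$ consist of the states having an optimal action into $\Omega_k$. Then $\Omega_N=\Omega$. We claim that, for $0\le k\le N$,

$$V^{h_i}_+\le e^{7t(k+1)}V^*\quad\text{on }\Omega_k,\qquad\text{for all }i\ge k.$$

For $k=0$ this follows from (7). Suppose it holds for some $k<N$. For $x\in\Omega_{k+1}$ and $i\ge k$, using the optimal action in (4) gives

$$q_i(x)\le e^{7t(k+1)}V^*(x)\le e^{0.35}C\le2C.$$

Now (16) proves the claim for $k+1$. Since $N+1\le2/\gamma$ and $V^{h_i}\le V_+^{h_i}$, the bound in (b) follows. A trajectory of finite cost must enter $\Omega_0$.

(c) For $w\in U^{2N}$, let $K_w$ be the compact set of states that $w$ drives into $\Omega_0$. Let $J_w$ be the cost of applying $w$ followed by zeros. It extends analytically to a neighborhood of $K_w$.

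If $x\in E_\sigma$, some $y\in D(x)\setminus\Omega_0$ has an action $u$ with $0<Q^*(y,u)-V^*(y)\le4tC$. Compare an optimal sequence from $x$ with one that goes optimally to $y$, applies $u$, and continues optimally. Both are in $\Omega_0$ from time $2N$ on. By (2), $E_\sigma$ is therefore covered by the finitely many sets

$$\{x\in K_w\cap K_{w'}:\ 0<|J_w(x)-J_{w'}(x)|\le4tC\}.$$

Cover $K_w\cap K_{w'}$ by finitely many small balls. By analyticity, we may arrange that on each ball either $J_w-J_{w'}$ vanishes identically, or one of its directional derivatives, of some order $d\ge0$, is bounded away from zero. For small $t$, only balls with $d\ge1$ contribute.

On these we use the standard sublevel estimate [4]: if $|\psi^{(d)}|\ge c>0$ on an interval, then $\{|\psi|\le\varepsilon\}$ has length at most $A_d(\varepsilon/c)^{1/d}$, where $A_d$ depends only on $d$. Fubini's theorem gives measure $O(t^{1/d})$ on each ball. The integral bound follows from (a) and (b). □

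For analytic data, the condition on $V^0$ in (c) holds near the origin if $f(0,0)=0$, $r(0,0)=0$, and the Jacobian of $f(\cdot,0)$ there has spectral radius below one. The series for $V^0$ then converges uniformly on a small complex neighborhood of the origin.

### Arbitrary Initial Policies

Without Assumption 2, mistakes can keep arriving from arbitrarily far along an optimal trajectory. The next theorem quantifies their effect. Part (a) adapts the error propagation argument of [3, 15] to relative errors. The traveling mistake in part (b) is related to the tightness example in [3, Sect. 6.2].

**Theorem 5** Let $\gamma,\rho>0$. Consider systems with $\rho(y)\ge\rho$ everywhere and

$$r(x,u)\ge\gamma V^h(f(x,u))\qquad\text{for all }x,\ u\text{ and }h. \tag{17}$$

Put

$$\bar\sigma=\frac{\gamma^2\rho}{2+2\gamma+\gamma\rho}.$$

(a) If $\sigma<\bar\sigma$, then $V^{h_i}=V^*$ on $\Omega$ for every initial policy and all $i\ge i_0$, where $i_0$ depends only on $\gamma$, $\rho$ and $\sigma$.

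(b) If $\bar\sigma<\sigma<1$, there are such a system, an initial policy and a fixed operator $P$ for which API alternates forever between two nonoptimal policies.

*Proof* Note that $\bar\sigma<\gamma$. Decreasing $\sigma$ in (b) if necessary, we may assume $\sigma<\gamma$. Put $K=(1+\gamma)(\gamma+\sigma)/(\gamma-\sigma)$ and $\Lambda=1+\rho$. Then $K-(1+\gamma\Lambda)$ has the sign of $\sigma-\bar\sigma$.

(a) By (17), all policies have finite values. Let $t_i$ be the largest $t\in[0,1]$ with $tV^{h_i}\le V^*$. Fix $x$ and an optimal action $u^*$, and put $S=r(x,u^*)+V^{h_i}(f(x,u^*))$.

Iterating (6) and applying (7) bounds $q_i(x)$ from below. Using $u^*$ in (4), and then (5) and (7), bounds it from above:

$$\frac{\gamma}{\gamma+\sigma}V^{h_{i+1}}(x)\le q_i(x)\le\frac{\gamma}{\gamma-\sigma}S.$$

By (17),

$$V^*(x)\ge r(x,u^*)+t_iV^{h_i}(f(x,u^*))\ge\frac{\gamma+t_i}{1+\gamma}S.$$

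Thus $t_{i+1}\ge(\gamma+t_i)/K$, and so $t_i\ge(1-K^{-i})\gamma/(K-1)$. Since $\gamma/(K-1)>1/\Lambda$, we have $t_i>1/\Lambda$ from some $i_0$ on. A nonoptimal action $h_i(x)$ would give $V^{h_i}(x)>0$ and $V^{h_i}(x)\ge\Lambda V^*(x)$, which is then impossible.

(b) Put $\theta=1/(1+\gamma)$ and $\lambda=1/(1+\gamma\Lambda)<\theta$. Let $\Omega$ consist of four segments meeting at the origin $s=0$. Their points are $(s,A),(s,B)$ with $0\le s\le1$, and $(s,A'),(s,B')$ with $0\le s\le\Lambda$. The system is defined by the following table and by the same table with $A$ and $B$ exchanged.

| State | Action | Cost | Next state |
|---|---|---|---|
| $(s,A)$ | $0$ (continue) | $\gamma\Lambda\lambda s$ | $(\lambda s,B)$ |
| $(s,A)$ | $1$ (exit) | $\gamma\Lambda\theta s$ | $(\Lambda\theta s,A')$ |
| $(s,A')$ | either | $\gamma\theta s$ | $(\theta s,A')$ |

On $A'$ and $B'$ every policy has value $s$. On $A$ and $B$, continuing forever costs $s$, and exiting after $k$ steps costs $(1+\rho\lambda^k)s\le\Lambda s$. So the gap condition and (17) hold.

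Let $h_A$ exit on $A\setminus\{0\}$ and use action $0$ elsewhere. Let $\beta_A=1-\sigma$ on $B'$ and $\beta_A=1+\sigma$ elsewhere. Define $h_B$ and $\beta_B$ symmetrically. For $s>0$, write $Q=Q^{h_A}_{\beta_A}$ and $M=\gamma\Lambda s/(\gamma-\sigma)$. Summing geometric series gives

$$Q((s,A),1)=M,\qquad Q((s,A),0)=\lambda\big[\gamma-\sigma+(1+\sigma)\lambda(1+\gamma)\big]M,$$

$$Q((s,B),1)=\frac{\gamma-\sigma}{\gamma+\sigma}M,\qquad Q((s,B),0)=\lambda(1+\gamma)M.$$

Since $\lambda(1+\gamma)<1$, continuing is strictly preferred on $A$. Since $K>1/\lambda$, exiting is strictly preferred on $B$. With ties broken in favor of $0$, the next policy is $h_B$. By symmetry, evaluating $h_B$ with $\beta_B$ leads back to $h_A$.

One operator produces both error patterns. Set $P(g)=\beta_Ag$ if $g(1,A)>g(1,B)$, and $P(g)=\beta_Bg$ otherwise. Let $g_j$ be the targets in (3) during the evaluation of $h_A$, and put $g_{-1}=0$. If $\beta_A$ was used in all earlier sweeps, then

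$$g_j(1,A)=\theta c_j,\qquad g_j(1,B)=\lambda c_j,\qquad c_j=\gamma\Lambda+(1+\sigma)g_{j-1}(1,A).$$

Since $\theta>\lambda$, the weight $\beta_A$ is used again. The argument for $h_B$ is symmetric. □

For $\gamma=0.1$ and $\rho=1$ we have $\bar\sigma<0.0044$, whereas $G(0.03)>0$. At $\sigma=0.03$, every state of this system is therefore $\sigma$-robust, and yet API can cycle. Hence Assumption 2 cannot be dropped from Theorem 3(a).

## An Example

Let $\Omega=[-1,1]$, $U=\{0,1\}$, and

$$f(x,0)=\sqrt\theta\,x,\qquad f(x,1)=0,\qquad r(x,u)=x^2+cu,$$

where $0<\theta<1$ and $0<c<\theta/(1-\theta)$. The controller either waits or pays $c$ to reset the state. Write $s=x^2$. Waiting forever is optimal for $s<\bar s=c(1-\theta)/\theta$, and resetting is optimal for $s>\bar s$. The two actions tie at $\bar s$, so the theorem of [18] does not apply for any $\sigma>0$.

The origin is $\sigma$-robust for every $\sigma$. For $0<s<\bar s$, condition (10) reads $\sum_k(1+\sigma)^k\theta^ks<s+c$, that is,

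$$(1+\sigma)\theta(s+c)<c.$$

If this holds at $s$, it also holds at all later states of the optimal trajectory.

For $s>\bar s$, waiting $k$ steps and then resetting has weighted cost

$$J_k=\sum_{l=0}^k(1-\sigma)^l\theta^ls+(1-\sigma)^kc.$$

Condition (10) requires $J_k>J_0$ for $1\le k\le\infty$. The increments

$$J_{k+1}-J_k=(1-\sigma)^k\big[(1-\sigma)\theta^{k+1}s-\sigma c\big]$$

change sign at most once, from positive to negative. The condition is therefore equivalent to $J_\infty>J_0$, that is, to $(1-\sigma)\theta(s+c)>c$.

Combining the two cases,

$$\sigma^*(x)=\min\left\{1,\ \left|1-\frac{c}{\theta(x^2+c)}\right|\right\},\qquad x^2\notin\{0,\bar s\}.$$

With $h_0\equiv0$, Assumption 2 holds with $N=1$. So API is exactly optimal from $x$ after one iteration whenever $\sigma<\sigma^*(x)$. For small $\sigma$, the remaining states lie in two intervals of width of order $\sigma$ around the switching points. At each $x$ with $x^2\ne\bar s$ and $\sigma^*(x)<\sigma$, Theorem 3(b) supplies a fixed linear approximator that prevents convergence.

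## Discussion and Conclusion

Suppose the optimal control sequence from a state is unique and the initial policy is optimal on its tail. Then the accuracy API needs for exact convergence from that state is given by the path comparison (11). Errors that change with every sweep have the same threshold as fixed linear operators. Under Assumption 3, the zero policy is a valid start, and small errors affect optimality only for states whose optimal trajectories meet a small action gap. For arbitrary initial policies, under the uniform decay and gap conditions of Theorem 5, the sharp threshold is of order $\gamma^2$ for small $\gamma$ and fixed $\rho$, compared with order $\gamma$ in Corollary 2.

The analysis has several limits. When optimal actions tie, we prove only that $\sigma<\sigma^*(x)$ is sufficient, and the boundary case $\sigma=\sigma^*(x)$ is not decided in general. As in [18], evaluation is run to its limit, the greedy step is exact, and the relative error bound holds at every state. That bound must be checked separately for a given approximator, and it is demanding for continuous approximators because $V^h$ can jump. We have not determined exact thresholds for continuous action sets or stochastic dynamics.
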